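# Noisy binary search with several thresholds: couples change the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karp and Kleinberg showed that $\Theta(\log n/\varepsilon^2)$ trials are needed to choose, among $n$ thresholds, one that meets a target acceptance rate to within $\varepsilon$. One of their applications is a college setting its admission cutoff. We ask how far this bound extends when a fixed number $d$ of colleges set cutoffs together and each applicant takes the best option offered. If all applicants are single and $n\ge1/\varepsilon$, the bound holds for every $d$. If some applicants are couples, it fails. For small $\varepsilon$ and $n\ge\varepsilon^{-6}$, six colleges need $\Omega(\log n/(\varepsilon^3\log^2(1/\varepsilon)))$ trials, and this is tight up to powers of $\log(1/\varepsilon)$ for every fixed $d\ge6$. When $n\ge1/\varepsilon$ is polynomial in $1/\varepsilon$, the exponent 2 survives couples for three colleges and fails for four.

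## 1 Introduction

**1.1 The Problem and the Results** There are $d$ colleges. An applicant has a *score* $s_i\in\{0,\ldots,n\}$ at each college $i$, and a *list* of distinct nonempty subsets of $[d]$, called *bundles*. Under cutoffs $c\in[n]^d$ the applicant is admitted by the set $A=\{i:s_i\ge c_i\}$ and takes the first listed bundle contained in $A$, if there is one. A *single* lists only bundles of size one. A *couple* may also list bundles of size two.

A *market* is a probability distribution on applicants. Its *demand* $D_i(c)$ is the probability that the bundle taken contains $i$. A real cutoff in $[1,n]$ is implemented by independent unbiased rounding to a neighboring integer. This extends $D$ to $[1,n]^d$, multilinearly on each cell.

The algorithm is given $\varepsilon\in(0,1/2]$ and a target $\tau\in[0,1]^d$, but not the market. Put $z=D-\tau$. A vector $c\in[1,n]^d$ is *$\varepsilon$-clearing* if, for every $i$,
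$$z_i(c)\le\varepsilon\ \text{ unless } c_i=n,\qquad z_i(c)\ge-\varepsilon\ \text{ unless } c_i=1.$$
Such a vector always exists. In one *experiment* the algorithm posts integer cutoffs, a fresh applicant is drawn, and the algorithm sees the set $A$ and the list. It must output an $\varepsilon$-clearing vector with probability at least $3/4$. Our algorithms use only the bundle taken.

For $d=1$ this is the first problem of Karp and Kleinberg [19], with the answer interpolated between adjacent coins. It takes $\Theta(\log n/\varepsilon^2)$ experiments.

Our main result, Theorem 7.2, is that six colleges with singles and couples need
$$\Omega\!\left(\frac{\log n}{\varepsilon^3\log^2(1/\varepsilon)}\right)$$
experiments in expectation, for small $\varepsilon$ and $n\ge\varepsilon^{-6}$. Although the answer consists of six numbers, finding it costs nearly as much as $1/\varepsilon$ separate noisy binary searches.

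The table lists all our bounds. It assumes that $d$ is fixed, $\varepsilon$ is small and $n\ge\varepsilon^{-6}$, and it omits constant factors.

| Markets | Lower bound | Upper bound |
|---|---|---|
| singles only, or $d\le2$ | $\varepsilon^{-2}\log n$ [19] | $\varepsilon^{-2}\log n$ (Thm. 3.1) |
| $d=3$ | $\varepsilon^{-2}\log n$ [19] | $\varepsilon^{-2}\log^3n$ (Thm. 4.1) |
| $d=4,5$ | $\varepsilon^{-5/2}$ (Thm. 7.1) | $\varepsilon^{-3}\log n\,\log^{d+1}(1/\varepsilon)$ (Thm. 5.1) |
| $d\ge6$ | $\varepsilon^{-3}\log n/\log^2(1/\varepsilon)$ (Thm. 7.2) | $\varepsilon^{-3}\log n\,\log^{d+1}(1/\varepsilon)$ (Thm. 5.1) |

Lower bounds pass to larger $d$ by adding colleges that nobody lists.

**1.2 A Naive Approach** With singles one can imitate deferred acceptance. Start from the lowest cutoffs, and let any oversubscribed college raise its cutoff by noisy binary search. Each search rejects a fraction $\Omega(\varepsilon)$ of the applicants from one college, so there are $O(d/\varepsilon)$ searches and the cost is roughly $\log n/\varepsilon^3$. Our results show that the extra factor $1/\varepsilon$ can be removed for singles, and that with couples essentially all of it is necessary.

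The difficulty comes from the threshold feedback. If scores were visible, uniform convergence over boxes would solve every market with fixed $d$ from $O(1/\varepsilon^2)$ applicants.

**1.3 Simulations and Hidden Routes** The lower bounds rest on a simulation lemma. Singles and couples can be combined so that the clearing condition becomes the equation $g=0$, for a bounded vector field $g$ of our choice. Each grid point where the mixed difference of $g$ may be nonzero uses probability mass of order $\varepsilon$. Straight tubes in the field therefore cost nothing, and we can afford about $1/\varepsilon$ bends.

We use these bends to draw a switching network carrying nearly $1/\varepsilon$ disjoint routes. An algorithm must inspect a constant fraction of the routes to find the one input that has none. Each vertex of the network is visible only from a secret window of cutoffs, and finding that window is an instance of noisy binary search.

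Our algorithm for singles lets every college run its own multiplicative weights search. We show that in a typical round at least one college has a nearly correct cutoff. The algorithm identifies such a college, freezes its cutoff and repeats.

**1.4 Applications and Earlier Work** Karp and Kleinberg also mention admission control in networks. Our model covers this setting, with links as colleges and alternative paths as bundles. Paths of two links suffice for the lower bounds.

The description of stable matchings by clearing cutoffs follows Azevedo and Leshno [2]; see [7] for large markets with complementarities. Related stability problems are PPAD-hard when the number of colleges is part of the input [20, 9]. Here that number is constant and the bounds are unconditional.

For one threshold, Gretta and Price [14] found the optimal leading constant. For several variables and exact evaluations, Hollender, Lawrence and Segal-Halevi [17] find roots of Lipschitz maps with monotone cross effects using $O(\log^{\lceil(d+1)/2\rceil}(1/\varepsilon))$ queries. They also prove lower bounds under weaker monotonicity, for maps that are not required to be demands. Haslebacher et al. [15] find fixed points of $\ell_1$-contractions with logarithmically many exact queries; our inequality (2.1) is a condition of the same kind.

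Upper bounds with exponent 3 are known for learning an entire distribution function from threshold queries [21, 5], and Theorem 5.1 is in that spirit. We know of no earlier lower bound with exponent above 2 for finding clearing cutoffs for a fixed number of colleges.

Several of our ingredients are borrowed:

- Querying a weighted median goes back to [18, 3], and acting on the predictions of online regression is familiar from [12].
- Realizing an arbitrary map as an aggregate demand is the theme of the Sonnenschein–Mantel–Debreu theorem [11].
- Encoding paths as tubes is due to Hirsch, Papadimitriou and Vavasis [16]. Our three-dimensional layout follows [10], and the planar uncrossing follows [8].
- The switching network is a variant of Cantor's [4].
- Lemma 7.1 adapts the critical block sensitivity argument of Göös and Pitassi [13].

The exact exponent for four and five colleges remains open.

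## 2 Reduction to finding a zero

Let $g$ be a continuous vector field on a box. Call $x$ a *$\gamma$-rest point* if, for each $i$, $g_i(x)\le\gamma$ unless $x_i$ is maximal, and $g_i(x)\ge-\gamma$ unless $x_i$ is minimal. A $0$-rest point exists, by Brouwer's theorem applied to the projection of $x+g(x)$ onto the box. The $\varepsilon$-clearing vectors are the $\varepsilon$-rest points of $z$.

In Sections 2–4 we extend $z$ to $[0,n+1]^d$ by
$$z(c)=z(\bar c)+2(\bar c-c),$$
where $\bar c$ is the projection of $c$ onto $[1,n]^d$. If $\|z(c)\|_\infty\le\varepsilon$, then $\bar c$ is $\varepsilon$-clearing. One experiment gives an unbiased estimate of $z(c)$ whose entries lie in $[-3,3]$ and have variance at most $1/4$.

Raising $c_j$ changes an applicant's bundle only if that bundle contained $j$ and the applicant loses $j$. The resulting change $\Delta$ in $z$ therefore satisfies $-\Delta_j\ge|\Delta_i|$ for each $i$. Call the market *dominant* if it always satisfies the stronger inequality
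$$-\Delta_j\ge\sum_{i\ne j}|\Delta_i|.$$
Markets of singles are dominant, since a single who loses $j$ moves to at most one other college. All markets with $d\le2$ are dominant.

Call a map $z:[0,n+1]^d\to\mathbb R^d$ *admissible* if

- it satisfies the dominance inequality,
- it is 3-Lipschitz in the $\ell_1$ norm, and
- $z_i\ge1$ when $c_i=0$, and $z_i\le-1$ when $c_i=n+1$.

A dominant market gives an admissible map. Freezing a variable and discarding its component preserves admissibility. By the boundary signs, every $0$-rest point of an admissible map is a zero.

Let $z$ be admissible, and let $\sigma\in\{\pm1\}^d$ satisfy $\sigma_i(x_i'-x_i)\ge0$ for all $i$. Changing one coordinate at a time gives
$$\langle\sigma,\,z(x)-z(x')\rangle\ge0.\tag{2.1}$$
If $x$ and $x'$ agree on a set $U$ of coordinates, the signs on $U$ can be chosen freely. Hence
$$\sum_{i\in U}|z_i(x)-z_i(x')|\le\sum_{i\notin U}\sigma_i\,(z_i(x)-z_i(x')).\tag{2.2}$$

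Define the *residual* $\rho_i(a)$ to be $z_i(x)$, where $x$ is any point with $x_i=a$ and $z_j(x)=0$ for all $j\ne i$. It is well defined by (2.2) and nonincreasing by (2.1). For every $x$, (2.2) gives
$$|\rho_i(x_i)-z_i(x)|\le\sum_{j\ne i}|z_j(x)|,\qquad\text{so}\qquad|\rho_i(x_i)|\le\|z(x)\|_1.\tag{2.3}$$

## 3 A multiplicative weights algorithm for dominant markets

Set
$$\eta=\frac{\varepsilon}{64d^2},\quad\delta=\frac{\eta}{3d},\quad\Lambda=\ln\frac{n+1}{\delta},\quad T=\left\lceil\frac{18d^2\Lambda}{\eta^2}\right\rceil,\quad\beta=\sqrt{\frac{2\Lambda}{9T}}.$$
A *run* consists of $T$ experiments at points $c_1,\ldots,c_T$, which yield estimates $y_t$ of $z(c_t)$. For each unfrozen coordinate $i$, the value $c_{t,i}$ is the median of the weight function
$$\xi\mapsto\exp\Big(\beta\sum_{s<t}\operatorname{sgn}(\xi-c_{s,i})\,y_{s,i}\Big),\qquad\xi\in[0,n+1].$$

The algorithm repeats the following stage until all coordinates are frozen. Residuals refer to the map in the variables that are unfrozen at the start of the stage.

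1. Perform a run, and let $a=c_t$ for a uniformly random $t$.
2. For each unfrozen $i$, perform a run with coordinate $i$ temporarily frozen at $a_i$. Let $\hat\rho_i$ be the average of the $y_{t,i}$ in that run.
3. Choose $i$ minimizing $|\hat\rho_i|$, and freeze coordinate $i$ at $a_i$.

**LEMMA 3.1.** *Let $x$ be uniform in a cube of side $\delta$ in the domain of the unfrozen coordinates, and independent of the run. Put $\sigma_t=\operatorname{sgn}(x-c_t)$. Then, with inner products taken over those coordinates,*
$$\frac1T\sum_t\mathbb E\langle\sigma_t,z(c_t)\rangle\le\eta.$$

*Proof.* Since $c_{t,i}$ is a median, round $t$ multiplies the total weight for coordinate $i$ by $\cosh(\beta y_{t,i})\le e^{9\beta^2/2}$. Jensen's inequality on an interval of length $\delta$ gives
$$\mathbb E_x\sum_t\sigma_{t,i}\,y_{t,i}\le\frac\Lambda\beta+\frac{9\beta T}2=\sqrt{18T\Lambda}.$$
Sum over $i$ and take expectations over the run. □

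**LEMMA 3.2.** *If $z$ is admissible and $\sigma\in\{\pm1\}^d$ satisfies $\sigma_i(x_i-c_i)\ge0$ for all $i$, then*
$$\min_i|\rho_i(c_i)|\le2\langle\sigma,z(c)\rangle+3\|z(x)\|_1.$$

*Proof.* Reflecting a variable and negating its component preserves admissibility, so assume $\sigma=\mathbf 1$. Put $\lambda=\|z(x)\|_1$. By (2.1), $\sum_iz_i(c)+\lambda\ge0$. Take any $\mu>\sum_iz_i(c)+\lambda$.

Let $p$ be a $0$-rest point of $z-(\mu/d)\mathbf 1$ on the box $\{p\ge c\}$, and let $U=\{i:p_i=c_i\}$. Because $z_i<0$ on the upper face, we have $z_i(p)=\mu/d$ outside $U$ and $z_i(p)\le\mu/d$ on $U$. The set $U$ is nonempty, since (2.1) gives $\sum_iz_i(p)\le\sum_iz_i(c)<\mu$.

On $U$ we have $x_i\ge p_i$. Applying (2.1) to $p$ and $x$ therefore gives
$$\sum_{i\in U}z_i(p)\ge-\lambda-\frac{\mu(d-|U|)}d.$$
Since $|z_i(p)|\le2\mu/d-z_i(p)$ on $U$, it follows that $\|z(p)\|_1\le2\mu+\lambda$. By (2.3), $|\rho_i(c_i)|\le2\mu+\lambda$ for $i\in U$. Now let $\mu$ decrease to its lower limit. □

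**THEOREM 3.1.** *For an admissible map, the algorithm uses $O(d^8\log(dn/\varepsilon)/\varepsilon^2)$ experiments and, with probability at least $3/4$, returns $c$ with $\|z(c)\|_1\le\varepsilon$. In particular, it solves every dominant market.*

*Proof.* There are at most $d(d+1)$ runs, which gives the bound on experiments. For each run we apply Lemma 3.1 to a cube containing a zero $x^*$ of the map being searched. On this cube $\|z(x)-z(x^*)\|_1\le\eta$.

In step 1, Lemmas 3.1 and 3.2 give $\mathbb E\min_i|\rho_i(a_i)|\le5\eta$.

In step 2 we have $z_i(x^*)=\rho_i(a_i)$. Applying (2.2) to $c_t$ and $x$ gives
$$|z_i(c_t)-\rho_i(a_i)|\le\sum_{j\ne i}\sigma_{t,j}\,z_j(c_t)+\eta.$$
The sampling error of the average has expected magnitude at most $1/(2\sqrt T)\le\eta$. Hence $\mathbb E|\hat\rho_i-\rho_i(a_i)|\le3\eta$. The residual of the coordinate chosen in step 3 thus has expected magnitude at most $5\eta+3d\eta\le8d\eta$.

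Number the coordinates in the order of freezing. Let $x^j$ agree with the output $c$ in its first $j$ coordinates and satisfy $z_i(x^j)=0$ for $i>j$. Then $z(x^0)=0$ and $x^d=c$. By (2.2) with $U=\{1,\ldots,j-1\}$, the norm $\|z(x^j)-z(x^{j-1})\|_1$ is at most twice the magnitude of the residual chosen in stage $j$. So $\mathbb E\|z(c)\|_1\le16d^2\eta=\varepsilon/4$, and Markov's inequality finishes the proof. □

## 4 A nested binary search for three colleges

A market with three colleges need not be dominant. However, freezing one variable and discarding its component leaves an admissible map. We combine this with two successive bisections, in the manner of [17].

**THEOREM 4.1.** *Every market with three colleges can be solved with $O(\log^3(n/\varepsilon)/\varepsilon^2)$ experiments.*

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. We make $O(\log(n/\varepsilon))$ calls to Theorem 3.1 with accuracy of order $\eta$, and estimate $z_3$ to within $\eta$ at each point returned. Repeat each call $O(\log\log(n/\varepsilon))$ times and check the answers by direct sampling. Then all calls and estimates succeed together with probability at least $3/4$.

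First bisect on $x_3$. At each value solve for $|z_1|,|z_2|\le\eta$, and branch on the estimated sign of $z_3$. Stop when the bracket has length at most $\eta$, and move one of its two points so that the third coordinates agree. As $z$ is Lipschitz, we obtain points $x,x'$ in one plane such that
$$|z_1|,|z_2|=O(\eta)\text{ at both},\qquad z_3(x)\ge-O(\eta),\qquad z_3(x')\le O(\eta).\tag{4.1}$$

In this plane, (2.3) shows that $|\rho_1|=O(\eta)$ at $x_1$ and at $x_1'$. By monotonicity the same holds between them. Bisect on the first coordinate in that interval, solving for $|z_2|\le\eta$ and again branching on $z_3$. By (2.3), property (4.1) is maintained with uniform constants.

When this bracket has length at most $\eta$, make the first coordinates agree. The two points now differ only in the second coordinate, so $|z_3(x)-z_3(x')|\le|z_2(x)-z_2(x')|=O(\eta)$. Together with (4.1), this gives $\|z(x)\|_\infty=O(\eta)\le\varepsilon$. □

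## 5 An algorithm for arbitrary markets

We use Theorem 1 of [1]. It states that for every Borel probability measure on $[0,1]^q$ and every $N\ge2$, there are $N$ points whose empirical measure agrees with it to within $O_q((\log N)^{q-1/2}/N)$ on all boxes anchored at the origin.

**THEOREM 5.1.** *For fixed $d$, every market can be solved with $O(\log n\,\log^{d+1}(1/\varepsilon)/\varepsilon^3)$ experiments.*

*Proof.* Represent applicants as points of a grid in $[0,1]^{d+1}$, with the last coordinate numbering the list. Apply the quoted theorem and round its points up to the grid. Rounding does not affect anchored boxes with grid corners.

The applicants who take college $i$ at given cutoffs form a union of $O_d(1)$ disjoint grid boxes. Let $\mathcal H$ be the set of uniform distributions on multisets of $N=O(\varepsilon^{-1}\log^{d+1}(1/\varepsilon))$ applicants. It follows that some $h^*\in\mathcal H$ has $\|D_{h^*}(c)-D(c)\|_2\le\varepsilon/4$ for all $c$. Also $\ln|\mathcal H|=O(N\log n)$.

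Let $Y_s\in\{0,1\}^d$ indicate the bundle taken in round $s$. In round $t$, give $h\in\mathcal H$ the weight
$$\exp\Big(-\frac1{2d}\sum_{s<t}\|D_h(c_s)-Y_s\|_2^2\Big).$$
Let $\hat D_t$ be the weighted average of the $D_h$, and post a vector $c_t$ that is $0$-clearing for $\hat D_t$.

The function $u\mapsto\exp(-\|u-Y\|_2^2/(2d))$ is concave on $[0,1]^d$. So round $t$ multiplies the total weight by at most $\exp(-\|\hat D_t(c_t)-Y_t\|_2^2/(2d))$, as in [6]. Compare the final total with the weight of $h^*$, and use that $Y_t$ has conditional mean $D(c_t)$. This gives
$$\mathbb E\sum_{t\le T}\|\hat D_t(c_t)-D(c_t)\|_2^2\le\frac{T\varepsilon^2}{16}+2d\ln|\mathcal H|.$$
Take $T=\lceil32d\ln|\mathcal H|/\varepsilon^2\rceil$ and output $c_t$ for a uniformly random $t$. By Markov's inequality it is $\varepsilon$-clearing with probability at least $7/8$. □

## 6 Simulating a vector field with couples

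Fix $q\in\{2,3\}$, an integer $M\ge2$, a nonempty set $S\subseteq\{0,\ldots,M\}^q$, and a nonincreasing function $\psi:[M]\to[-1,1]$. Given $g:[M]^q\to\mathbb R^q$, put
$$f(x)=g(x)-(\psi(x_1),\ldots,\psi(x_q)),$$
and let $f=0$ outside $[M]^q$. Its mixed difference is
$$a(s)=\sum_{e\in\{0,1\}^q}(-1)^{|e|}f(s+e).$$
Say that $g$ is *carried by $S$* if $\|f\|_\infty\le3$ and $a$ vanishes outside $S$. Rest points of $g$ refer to its multilinear extension.

**LEMMA 6.1. (SIMULATION LEMMA)** *There are a number $Z=\Theta(|S|)$ and a target $\tau$, both independent of $g$, with the following property. For every $g$ carried by $S$ there is a market of singles and couples, with $2q$ colleges and scores in $\{0,\ldots,M\}$, such that:*

1. *If $\varepsilon\le1/(300Z)$ and $c$ is $\varepsilon$-clearing, then $(c_1,\ldots,c_q)$ is a $\frac1{100}$-rest point of $g$.*
2. *All experiments have the same possible outcomes, each with probability $\Omega(1)$.*
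3. *The outcome probabilities at $c$ depend on $g$ only through $g(c_1,\ldots,c_q)$, and changing $g$ changes them by $O(1/Z)$.*
4. *Let $i\le q$, and let $I\subseteq[M-1]$ be a set on which $\psi=-1$. The score at college $i$ lies in $I$ with probability $O(|\{s\in S:s_i\in I\}|/Z)$.*

*Proof.* We give applicants weights and finally divide by the total weight $Z$. Colleges $1,\ldots,q$ are *main* colleges, and the others are *auxiliary*. Unspecified scores are 0.

*Kits.* For each $s\in S$ create applicants of weight 24, with main scores $s$ and the following lists.

- For $q=2$: $(\{1\},\{2\})$, $(\{2\},\{1\})$ and $(\{1,2\})$.
- For $q=3$, writing $\{i,j,l\}=\{1,2,3\}$: the six lists $(\{i\},\{j\},\{l\})$, two copies of each of the three lists $(\{j,l\},\{i\})$, and the three lists $(\{j,l\})$.

For $q=2$, each admitting college receives two members of the kit. For $q=3$, it receives $6+2+0$, $3+4+1$ or $2+4+2$ members according as one, two or three colleges admit. This is eight in every case.

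Put $\omega=48$ for $q=2$ and $\omega=192$ for $q=3$, and let $W=\omega|S|$. The kits create demand
$$F_i=\omega\,|\{s\in S:s_i\ge c_i\}|\in[0,W]$$
at main college $i$.

*Signal.* For each main college $i$, fix one kit list that consists of $q$ singletons and ends in $\{i\}$. Add $(-1)^{q-1}a_i(s)$ to its weight in kit $s$. Weights stay nonnegative because $|a_i|\le24$. Their total is unchanged because $\sum_sa(s)=0$.

Telescoping in each coordinate shows that the weight of the outcome with this list and admitted set $A\subseteq[q]$ changes by
$$(-1)^{|A|-1}f_i(c_1,\ldots,c_q).\tag{6.1}$$
The list leads to $i$ only when $A=\{i\}$. The sets leading to any other college come in pairs that differ in $i$, and their contributions cancel. So the signal adds exactly $f$ to the demand.

For each main college $i$, also add singles of total weight 2 who list only $i$. Choose their scores so that they create demand $1+\psi(c_i)$. The demand at $i$ is now $F_i+g_i+1$.

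*Cancelling $F_i$.* For each $s\in S$ and each main college $i$, add a *sensor* of weight $\omega$ with score $s_i$ at $i$. For each auxiliary college $x$, add a *compensator* of weight $6W$ with score 1 at $x$. Sensors and compensators have score $M$ at the other colleges on their lists. Let $G_x$ be the weight of the compensator for $x$ that is admitted at $x$. It equals $6W$ when $c_x=1$ and 0 when $c_x\ge2$.

For $q=3$, call the auxiliary colleges $1',2',3'$. The sensors for $i$ have list $(\{i,i'\},\{j',l'\})$. The compensator for $i'$ has list $(\{i'\},\{j,l\})$. Give the main colleges target weight $6W+1$ and the auxiliary colleges $5W$. Then
$$Zz_i=g_i+2F_i-G_{j'}-G_{l'}+6W,\qquad Zz_{i'}=G_{i'}+F_i-F_j-F_l-3W,$$
and hence
$$g_i=Z(z_i+z_{j'}+z_{l'}).$$

For $q=2$, the sensors for 1 and 2 have lists $(\{1\},\{3,4\})$ and $(\{2,4\},\{3\})$. The compensators for 3 and 4 have lists $(\{3\},\{1,2\})$ and $(\{2,4\},\{1\})$. With target weights $6W+1,\ 6W+1,\ 5W,\ 4W$ we get
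$$\begin{aligned}Zz_1&=g_1+2F_1-G_3-G_4+6W,&Zz_3&=G_3-F_1-F_2-3W,\\ Zz_2&=g_2+2F_2-G_3+G_4,&Zz_4&=G_4-F_1+F_2-3W.\end{aligned}$$
Hence $g_1=Z(z_1+z_3+z_4)$ and $g_2=Z(z_2+z_3-z_4)$.

*Padding.* For each list used and each score vector in $\{0,M\}^{2q}$, add an applicant of weight $W$. Their demand does not depend on $c$, and we add it to the targets. The total weight is $Z=\Theta(|S|)$.

The displayed identities extend to real cutoffs by multilinearity. At an auxiliary college $x$, we have $Zz_x\ge W$ when $c_x=1$ and $Zz_x\le-W$ when $c_x=M$. An $\varepsilon$-clearing vector therefore has interior auxiliary cutoffs, and so $|z_x|\le\varepsilon$. Thus $|g_i-Zz_i|\le2Z\varepsilon$, which proves (1).

The padding gives (2), and (6.1) gives (3). Only kits and sensors have scores in $I$ at college $i$, which gives (4). □

## 7 Information-theoretic lower bounds

**7.1 Common tools** We may *stretch* a market with scores in $\{0,\ldots,M\}$ by nondecreasing surjections $\varphi_i:[n]\to[M]$. This replaces score $s$ at college $i$ by $|\{c:\varphi_i(c)\le s\}|$. An experiment at $c$ then behaves like an experiment at $\varphi(c)$ in the original market. When $\varphi$ is extended linearly between integers, it maps $\varepsilon$-clearing vectors to $\varepsilon$-clearing vectors.

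We *discretize* a field with an absolute Lipschitz constant by magnifying it by a large integer constant $K$ and sampling it at integer points. The multilinear extension is then within $1/400$ of the field. So each $\frac1{100}$-rest point of the discretized field is a $\frac1{80}$-rest point of the original.

Both constructions use a *routing system*. It has inputs $0,\ldots,k-1$, outputs $1,\ldots,k-1$, and finitely many *routes*, each joining an input to an output. Some pairs of routes conflict, including any two with a common input or output. A *configuration* is a set of routes without conflicts. It is *full* if it has $k-1$ routes, so that exactly one input is free.

The system is *balanced* if there is a number $B>0$ with the following property. In every configuration, each free input can be joined to each free output, without conflict, in between $B/2$ and $B$ ways.

**LEMMA 7.1.** *In a balanced system, let each configuration $\alpha$ assign to the inputs nonnegative numbers $Q_\alpha(u)$ with sum at most 1. Then some full configuration $\alpha$, with free input $u$, has at least $(k-1)/3$ routes $R$ for which $Q_{\alpha\setminus R}(u)\le1/2$.*

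*Proof.* Consider all pairs $(\alpha,R)$ with $\alpha$ full and $R\in\alpha$, and group them by $\alpha'=\alpha\setminus R$. The configuration $\alpha'$ has two free inputs, and one of them, say $u$, has $Q_{\alpha'}(u)\le1/2$. At least $B/2$ pairs in the group leave $u$ free, and at most $B$ do not. So at least a third of all pairs have the required property. Average over $\alpha$. □

Call these routes *sensitive*.

Finally, suppose that an algorithm uses at most $T/20$ experiments in expectation on every market considered. Stopping it after $T$ experiments leaves success probability at least $0.7$. It therefore suffices to bound $T$ for such truncated algorithms.

**7.2 Four colleges**

**THEOREM 7.1.** *For sufficiently small $\varepsilon$ and $n\ge1/\varepsilon$, every algorithm for four colleges with singles and couples uses $\Omega(\varepsilon^{-5/2})$ experiments in expectation on some market.*

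*Proof.* Use one route for each input–output pair, with no conflicts beyond the required ones. This system is balanced. We draw a configuration with the following directed curves, whose coordinates are given in units of 100.

- The route from $u$ to $h$ is $(u+1,1)\to(u+1,h+1)\to(k+1,h+1)$.
- Each output $h$ is permanently joined to input $h$ by
$$(k+1,h+1)\to(k+1+h,h+1)\to(k+1+h,1-h)\to(h+1,1-h)\to(h+1,1).$$
- A ray arrives at $(1,1)$ along the diagonal from the lower left.

In the same units, the domain is $[-k,2k+1]^2$. Distances below are in ordinary units.

All crossings are transversal. At each crossing, join each incoming piece to the outgoing piece of the other curve. Round all corners with arcs of radius 10. The curves are now disjoint, and they end only at free inputs and free outputs.

Identify the plane with $\mathbb C$. Within distance 1 of a curve, put $g=(1+\mathrm i)e^{\mathrm i\pi s}$, where $s$ is the signed distance, positive on the right. Elsewhere put $g=-(1+\mathrm i)$. Near each end, blend $g$ linearly into this constant, so that it is unchanged beyond distance 3 and constant within distance 2. The field has an absolute Lipschitz constant.

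Every $\frac1{80}$-rest point lies within distance 3 of an end. Indeed, $|g|=\sqrt2$ at all other interior points, and the boundary is excluded as follows.

- On the top and right sides, $g=(-1,-1)$.
- At the lower left corner, $g=(1,1)$.
- On the bottom side, $\arg g\in[\pi/4,5\pi/4]$, so $g_2>1$ whenever $|g_1|\le1/80$. The left side is symmetric.

Discretize on $[M]^2$, where $M=\Theta(k)$. Apply Lemma 6.1 with $\psi=-1$ and $S=\{0,\ldots,M\}^2$. Take the largest $k$ for which $Z\le1/(300\varepsilon)$, so that $k=\Theta(\varepsilon^{-1/2})$. Stretch every coordinate by $c\mapsto\min(c,M)$.

Let $Q_\alpha(u)$ be the probability that the output corresponds to a point within distance 3 of input $u$. Choose $\alpha$ by Lemma 7.1. Deleting a sensitive route $R$ lowers this probability, for the free input, from at least $0.7$ to at most $0.5$. By Pinsker's inequality, the two transcript distributions have KL-divergence $\Omega(1)$.

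Deleting $R$ changes the field only within distance 20 of $R$. By Lemma 6.1(2,3), an experiment there contributes $O(\varepsilon^2)$ to the divergence, and other experiments contribute nothing. So under $\alpha$ the expected number of experiments near $R$ is $\Omega(\varepsilon^{-2})$. Each point is near at most two routes. Summing over the sensitive routes gives $T=\Omega(k/\varepsilon^2)$. □

**7.3 Six colleges** The planar drawing spends $k^2$ grid points on $k$ routes. In three dimensions we can use a network with $O(k\log^2k)$ vertices and pay only for its bends.

Let $k=2^\ell$, and identify inputs and outputs with $\ell$-bit words. A vertex is a triple $(j,i,x)$, consisting of a copy $j\in[2\ell]$, a layer $i\in\{0,\ldots,2\ell\}$ and a word $x\in\{0,1\}^\ell$. The edges are

- $(j,i,x_1\cdots x_\ell)\to(j,i+1,x_2\cdots x_\ell b)$ for $b\in\{0,1\}$;
- $(j,i,x)\to(j+1,i,x)$ for $i\in\{0,2\ell\}$;
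- the *permanent* edges $(2\ell,2\ell,h)\to(1,0,h)$ for $h\ne0$.

Input $u$ is the vertex $(1,0,u)$, and output $h$ is $(2\ell,2\ell,h)$. There are $m=\Theta(k\ell^2)$ vertices, all of bounded degree. Number them $1,\ldots,m$, with input 0 first.

A route from $u$ to $h$ is specified by a copy $j$ and an $\ell$-bit word $y$. It moves within layer 0 to copy $j$, passes through the successive length-$\ell$ subwords of $uyh$, and moves within the last layer to the output. Two routes conflict if they share a vertex.

**LEMMA 7.2.** *This routing system is balanced.*

*Proof.* There are $B=2\ell k$ routes from a free input $u$ to a free output $h$. Consider an existing route from $u'$, and let $p$ be the last position where $u'$ and $u$ differ. A new route can meet it in layers $0,\ldots,\ell$ only if it uses the same copy and the same first $p$ bits of $y$. This excludes at most $k2^{-p}$ routes.

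There are $2^{p-1}$ words $u'$ for each $p$, so these layers exclude at most $\ell k/2$ routes in all. By symmetry, so do the remaining layers. At least $\ell k=B/2$ routes remain. □

**LEMMA 7.3.** *There is an absolute integer constant $w$ with the following property. Put $M=(m+1)w$ and $I_v=(vw,(v+1)w)$ for $v\in[m]$. There are a set $S$, a function $\psi$ equal to $-1$ on $[w,M]$, and a field $g_\alpha$ on $[M]^3$ carried by $S$ for each configuration $\alpha$, such that:*

1. *$|S|=\Theta(m)$, and for each $v$ only $O(1)$ points of $S$ have their first or second coordinate in the closure of $I_v$.*
2. *For $R\in\alpha$, we have $g_\alpha(x)=g_{\alpha\setminus R}(x)$ unless $x_1$ or $x_2$ lies in $I_v$ for a vertex $v$ of $R$.*
3. *If $\alpha$ is full and its free input is vertex $v$, every $\frac1{100}$-rest point of $g_\alpha$ has $x_1\in I_v$.*

*Proof.* *The curves.* With coordinates in units of 100, draw an edge $u\to v$ as the polygon
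$$\begin{aligned}&(3u+1,2,2)\to(3u+2,2,2)\to(3u+2,3u+1,2)\to(3u+2,3u+1,3)\\&\qquad\to(3v+1,3u+1,3)\to(3v+1,3u+1,2)\to(3v+1,2,2).\end{aligned}$$
Draw the permanent edges, the edges of the routes in $\alpha$, and the *initial curve*
$$(-\infty,1,1)\to(2,1,1)\to(2,2,1)\to(2,2,2)\to(4,2,2).$$
At most one drawn edge enters each vertex and at most one leaves it. So these polygons form disjoint directed lattice paths and cycles, which end only at free inputs and free outputs.

From now on we use ordinary units. Round the corners with arcs of radius 10, and call the result $\Gamma$.

*The field.* Let $\psi(\xi)$ be $100-\xi$ truncated to $[-1,1]$, and put $b(x)=(\psi(x_1),\psi(x_2),\psi(x_3))$. Let $r$ be the distance from $x$ to $\Gamma$. For $r\le3$ the nearest point of $\Gamma$ is unique and is a Lipschitz function of $x$. Let $t$ be the unit tangent at that point, and let $\nu$ be the unit vector from $x$ toward it. Define
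$$g=t\ \ (r=0),\qquad g=\nu\ \ (r=1),\qquad g=b-2t\ \ (r=2),\qquad g=b\ \ (r\ge3),$$
and interpolate linearly in $r$. This field has an absolute Lipschitz constant, and $\|g-b\|_\infty\le2$. Discretize it on $[1/K,\,300(m+1)]^3$, and put $w=300K$.

*Proof of (3).* Let $x$ be more than 3 from every end, so that $\nu\perp t$ whenever $0<r\le3$. We claim that $\|g(x)\|_2\ge1/40$. There are five cases.

- If $r\ge3$, then $\|b\|_\infty=1$, because $(100,100,100)\in\Gamma$.
- If $r\le1$, then $\|g\|_2\ge1/\sqrt2$.
- If $1\le r\le3$ and $x_1\le101$, the nearest point lies on the initial ray. Then $\langle b,\nu\rangle\ge1/2$, and so $\langle g,\nu\rangle\ge1/2$.
- If $1\le r\le2$, write $g=(1-\lambda)\nu+\lambda(b-2t)$. For $\lambda\le1/10$ its norm exceeds $1/2$. For $\lambda\ge1/10$ we have $\langle g,t\rangle\le-(2-\sqrt3)/10<-1/40$.
- If $2\le r\le3$ and $x_1\ge101$, write $g=b-\lambda t$ with $\lambda\ge0$. If $t_1\ge0$, then $g_1\le-1$. Otherwise the nearest point is not on the initial curve, so $b=(-1,-1,-1)$. Every tangent has a zero coordinate, and in that coordinate $g$ equals $-1$.

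Thus $\|g(x)\|_\infty>1/80$, which excludes interior rest points.

On a face of the cube, $g=b$ has inward component 1, except within distance 3 of the initial ray. There, $g_1\ge1/2$ if $r\le1/2$. If $r\ge1/2$, then $\langle g,\nu\rangle\ge1/2$, so $|g_2|$ or $|g_3|$ exceeds $1/3$. Hence every $\frac1{80}$-rest point is within distance 3 of an end. A full configuration has just one end, at its free input.

*Proof of (2).* Deleting $R$ changes $g$ only within distance 13 of the polygons of its edges. For an edge $u\to v$, each point of this neighborhood has, after magnification, $x_1\in I_u\cup I_v$ or $x_2\in I_u$.

*Proof of (1).* Mark the displayed polygon points of every edge of the network, drawn or not, and those of the initial curve. Also mark $(0,100,100)$ and $(100,100,100)$. Let $S$ consist of the grid points that lie, before magnification, within distance 20 of a mark.

Consider a grid cell based at a point outside $S$. Either $g-b$ vanishes on it, or it lies beside a straight piece of $\Gamma$ and $g-b$ is independent of the coordinate along that piece. In both cases the mixed difference is zero. So $g_\alpha$ is carried by $S$.

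There are $\Theta(m)$ marks. Those whose first or second coordinate comes within distance 20 of $I_v$, before magnification, belong to edges at $v$ or to the initial curve. There are $O(1)$ of them. □

Apply Lemma 6.1 to these fields, taking the largest $\ell$ for which $Z\le1/(300\varepsilon)$. Then
$$m=\Theta(1/\varepsilon),\qquad k=\Theta\!\left(\frac1{\varepsilon\log^2(1/\varepsilon)}\right).$$

We now hide the intervals $I_v$. Put $N=\lfloor(n-w)/(mw)\rfloor$, and give vertex $v$ the block
$$J_v=(\,w+(v-1)Nw,\ w+vNw\,].$$
Divide the integers of $J_v$ into $N$ consecutive *windows* of size $w$. For $\theta\in[N]^m$, define $\varphi_\theta$ on $J_v$ as follows:

- it equals $vw$ before window $\theta_v$;
- it takes the values $vw+1,\ldots,(v+1)w$ on that window;
- it equals $(v+1)w$ after that window.

Put $\varphi_\theta(c)=c$ for $c\le w$, and $\varphi_\theta=M$ after the last block. Stretch colleges 1 and 2 by $\varphi_\theta$, and the other colleges by $c\mapsto\min(c,M)$. Call the resulting market $\mu_{\alpha,\theta}$.

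An experiment *hits* $v$ if $c_1$ or $c_2$ lies in window $\theta_v$ of $J_v$. If it does not hit $v$, then neither $\varphi_\theta(c_1)$ nor $\varphi_\theta(c_2)$ lies in $I_v$.

**LEMMA 7.4.** *Let $\varepsilon$ be sufficiently small and $n\ge\varepsilon^{-6}$. Fix $\alpha$, and let $\theta$ be uniform. An algorithm that makes at most $T\le\varepsilon^{-3}\ln n$ experiments on $\mu_{\alpha,\theta}$ hits $O((\varepsilon^2T+1)/\log n)$ distinct vertices in expectation.*

*Proof.* Fix $c$ and vary $\theta$. Each of $\varphi_\theta(c_1)$ and $\varphi_\theta(c_2)$ is constant or stays in the closure of one interval $I_v$. By Lemmas 6.1(4) and 7.3(1), the outcome probabilities vary by $O(\varepsilon)$. By Lemma 6.1(2), any two of the outcome distributions have KL-divergence $O(\varepsilon^2)$.

Let $X$ be the transcript, including the algorithm's random bits. The mutual information $I(\theta;X)$ is at most the average divergence of the law of $X$ given $\theta$ from its law at one fixed value of $\theta$. The chain rule and the independence of the $\theta_v$ therefore give
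$$\sum_vI(\theta_v;X)\le I(\theta;X)=O(\varepsilon^2T).$$

For any distributions $P,P'$, any event $E$ and any $\lambda>0$, the variational formula for divergence gives
$$KL(P;P')\ge\lambda P(E)-\ln\mathbb E_{P'}e^{\lambda\mathbf 1_E}\ge\lambda P(E)-e^\lambda P'(E).$$
Let $P$ be the joint law of $(\theta_v,X)$, let $P'$ be the product of its marginals, and let $E$ be the event that $v$ is hit. Then $P'(E)\le2T/N$. Choose $e^\lambda=N/(2mT)$ and sum over $v$:
$$\lambda\sum_v\Pr(v\text{ is hit})\le O(\varepsilon^2T)+1.$$
Finally, $N/(2mT)=\Omega(n\varepsilon^5/\log n)$, which is at least $n^{1/7}$ for small $\varepsilon$. So $\lambda=\Omega(\log n)$. □

**THEOREM 7.2.** *For sufficiently small $\varepsilon$ and $n\ge\varepsilon^{-6}$, every algorithm for six colleges with singles and couples uses*
$$\Omega\!\left(\frac{\log n}{\varepsilon^3\log^2(1/\varepsilon)}\right)$$
*experiments in expectation on some market.*

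*Proof.* Truncate the algorithm at $T$ experiments as in Section 7.1. We may assume $T\le\varepsilon^{-3}\ln n$. Identify each input with its vertex number. Let $Q_\alpha(u)$ be the probability, for uniform $\theta$, that the output on $\mu_{\alpha,\theta}$ has $c_1\in J_u$. These events are disjoint.

If $\alpha$ is full with free input $u$, Lemmas 6.1(1) and 7.3(3) show that every $\varepsilon$-clearing vector has $\varphi_\theta(c_1)\in I_u$, and hence $c_1\in J_u$. So $Q_\alpha(u)\ge0.7$.

Choose $\alpha$ by Lemmas 7.1 and 7.2, and let $R$ be a sensitive route. By Lemmas 7.3(2) and 6.1(3), an experiment that hits no vertex of $R$ has the same outcome distribution in $\mu_{\alpha,\theta}$ and $\mu_{\alpha\setminus R,\theta}$. The two executions can therefore be coupled to agree until a vertex of $R$ is hit. Since $Q_{\alpha\setminus R}(u)\le0.5$, the execution on $\mu_{\alpha,\theta}$ hits a vertex of $R$ with probability at least $0.2$.

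The routes of $\alpha$ are vertex-disjoint, so the expected number of vertices hit is at least $(k-1)/15$. Lemma 7.4 now gives $T=\Omega(k\log n/\varepsilon^2)$, which is the stated bound. □

For every fixed $d\ge6$, small $\varepsilon$ and $n\ge\varepsilon^{-6}$, Theorems 5.1 and 7.2 determine the number of experiments up to powers of $\log(1/\varepsilon)$. When $n\ge1/\varepsilon$ is polynomial in $1/\varepsilon$, Theorems 4.1 and 7.1 show that three is the largest number of colleges for which the exponent 2 holds in every market.
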